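\documentclass[envcountsect,11pt]{llncs}

\usepackage[left=3cm,right=3cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amsfonts}
\usepackage{tikz}
\usepackage[citecolor=blue,linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{observation}{Observation}
\newcommand{\ppad}{\mbox{\normalfont PPAD}}
\newcommand{\pspace}{\mbox{\normalfont PSPACE}}
\newcommand{\sperner}{\mbox{\normalfont\scshape Sperner}}
\newcommand{\twodb}{\mbox{\normalfont\scshape 2D-discrete-Brouwer}}
\newcommand{\qbf}{\mbox{\normalfont QBF}}
\newcommand{\gridrow}[2]{\foreach \col [count=\xx from 0] in {#2}{\node at (\xx,#1){\small $\col$};}}

\begin{document}
\title{A Short Proof that Path-following Solutions of Two-dimensional Sperner/Brouwer Functions are PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a circuit describing a two-dimensional discrete Brouwer function or Sperner colouring,
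the natural path-following algorithm singles out one solution. Goldberg~\cite{G15} proved that
computing this solution is \pspace-complete, by turning a quantified boolean formula into a
recursive system of wires.

We give a shorter proof, which needs no wires. On a square board, the points with two odd
coordinates hold the truth table of the quantifier-free part of the formula. Every other point is
coloured according to which of its coordinates ends in more binary zeros. One short induction
shows that the path leaves the board on the right if the formula is true, and at the top if it is false.
\end{abstract}

\section{Preliminaries}

This section recalls the two problems and their algorithms from~\cite{G15}, states the results,
and then discusses earlier work. Points of the integer grid receive colours from $\{0,1,2\}$.
A square or triangle is \emph{trichromatic} if all three colours occur at its vertices.
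An edge whose ends have colours 1 and 2 is called a \emph{door}.

\begin{definition}\label{def:brouwer}
In \twodb, the input is a boolean circuit, of size polynomial in $n$, that computes a colour for
each grid point $(x,y)$ with $0\le x,y<2^n$. The left side $x=0$ must have colour 1, the rest of the
bottom side $y=0$ must have colour 2, and the rest of the boundary must have colour 0.
A solution is a trichromatic unit square.
\end{definition}

\begin{definition}\label{def:brouweralgo}
The \emph{natural path-following algorithm} for \twodb\ enters the bottom-left square from below.
While the current square is not trichromatic, it moves to an adjacent square by passing through a
door with colour 1 on its left, turning right if there are two such doors.
It outputs the square where it stops.
\end{definition}

The algorithm halts, for the usual reason. Each door can be passed in one direction only.
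Around a square coloured with 1 and 2 alone, entrances and exits alternate, and the rule pairs
them off one-to-one. The only door on the boundary of the grid is the initial entrance.
So the path cannot get stuck, leave the grid, or use a door twice.

\begin{definition}\label{def:sperner}
In \sperner, a circuit of size polynomial in $n$ colours the grid points with $x,y\ge0$ and $x+y<2^n$.
Colours 0, 1 and 2 are forbidden on the sides $x=0$, $y=0$ and $x+y=2^n-1$ respectively.
The domain is triangulated by the unit edges and the diagonals from $(x+1,y)$ to $(x,y+1)$.
A solution is a trichromatic triangle.

The \emph{natural path-following algorithm} for \sperner\ joins all the points $(0,y)$ to a new
point $p$ of colour 1, placed to their left. From the triangle $\{p,(0,0),(0,1)\}$, it passes through
doors with colour 1 on its left until it reaches a trichromatic triangle, which it outputs.
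\end{definition}

This algorithm halts for the same reason. The results that we reprove are the following.

\begin{theorem}[Goldberg~\cite{G15}]\label{thm:main}
Given an instance of \twodb, computing the square at which the natural path-following algorithm
stops is \pspace-complete.
\end{theorem}

\begin{corollary}[Goldberg~\cite{G15}]\label{cor:sperner}
Given an instance of \sperner, computing the triangle at which the natural path-following algorithm
stops is \pspace-complete.
\end{corollary}

Both algorithms run in polynomial space, since they remember only a position and a direction.
What needs proof is hardness, and Section~\ref{sec:proof} obtains it for both problems from one
colouring. The only outside result used is the \pspace-completeness of \qbf, the problem of
deciding whether a closed quantified boolean formula in prenex form is true~\cite{SM73}.

\paragraph{Motivation and related work:}
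The class \ppad~\cite{Pap94} consists of search problems that reduce to finding an end of a path,
other than a given one, in a graph described by circuits. Asking for the other end of the given path
makes this task \pspace-complete~\cite{CP95}, and the same happens when one asks for a Lemke-Howson
equilibrium of a game~\cite{GPS11}. Chen and Deng~\cite{CD} proved that the two problems above are
\ppad-complete. Their reduction reconnects paths wherever they cross in the plane, so it does not
yield Theorem~\ref{thm:main}.

Goldberg~\cite{G15} instead reduced from \qbf, using a nested box for each partial assignment.
We keep both of these ideas. His boxes have four terminals each, and contain wires made of
parallel strands of colours 1 and 2. There are two gadgets for complete assignments and two for
quantifiers. The correctness proof traces the route of the path, which may return through a box it
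has already visited. Adler, Daskalakis and Demaine~\cite{ADD16} adapted that reduction to show that
deciding who has won an implicitly described play of Hex is \pspace-complete.

Our proof rests on an older principle, familiar from Shannon's switching networks~\cite{S38}:
conjunction is connection in series, and disjunction is connection in parallel. A true formula then
gives a path in the network, and a false one gives a path in its planar dual; see Jeffery and
Kimmel~\cite[Lemma~14]{JK17}. Lemma~\ref{lem:cross} below is a grid counterpart of this fact.
For grids that are given explicitly, Barrington et al.~\cite{BLMS98} showed that constant-width mazes
capture the $\mathrm{AC}^0$ hierarchy, and Allender et al.~\cite{ABCDR09} showed that several
reachability problems, as well as evaluating a completed Hex board, are $\mathrm{NC}^1$-hard.
Reading off the winner of a board by following a colour boundary is familiar from Gale's treatment of
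Hex~\cite{Gale79}. Colouring points by the 2-adic valuations of their coordinates appears, for a
different purpose, in Monsky's theorem on dissections of a square~\cite{M70}.

The contribution here is to notice that a single comparison of valuations lays out the whole
series-parallel network and its dual, and also gives the two axes their required colours.
The hard instance is therefore given by an explicit formula, with no wires to route or terminals
to position. Its analysis never determines the route of the path, and does not appeal to planar
duality, the Hex theorem or the Jordan curve theorem.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Take an instance of \qbf. After adding dummy variables, we may write it as
\[
\Phi=\forall a_1\,\exists b_1\cdots\forall a_m\,\exists b_m\ \phi(a,b),
\]
where $m$ is at least the size of the propositional formula $\phi$. We read $a=a_1\ldots a_m$ and
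$b=b_1\ldots b_m$ as binary numbers, most significant bit first.

\paragraph{The construction:}
Put $N=2^{m+1}$, and call the square $[0,N]^2$ the \emph{board}. Let $\nu(x)$ be the number of
trailing zeros of $x$ in binary, with $\nu(0)=\infty$. A grid point $(x,y)$ of the board gets
colour 1 if
\begin{equation}\label{eq:colour}
\begin{cases}
\ \phi(a,b)\text{ is true}, & \text{in the case }(x,y)=(2a+1,2b+1),\\
\ \nu(x)\ge\nu(y), & \text{in the case that $x$ or $y$ is even},
\end{cases}
\end{equation}
and gets colour 2 otherwise (see Figure~\ref{fig:board}). In particular, the left side of the board
has colour 1 and the rest of its bottom side has colour 2.

Take $n=m+2$, so that the grid is $0\le x,y<2N$. Outside the board, give colour 1 to the points
$(0,y)$, colour 2 to the points $(x,0)$, and colour 0 to all others. The boundary condition of
Definition~\ref{def:brouwer} holds. A circuit for this colouring has only to compare the coordinates
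with $N$, compare their trailing zeros, and evaluate $\phi$ once. It has size polynomial in $n$ and
can be built in polynomial time.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.6]
\begin{scope}
\draw[black!15,line width=7pt] (4,0)--(4,8) (0,4)--(8,4);
\gridrow{8}{1,2,2,2,2,2,2,2,1}
\gridrow{7}{1,*,1,*,1,*,1,*,1}
\gridrow{6}{1,2,1,2,1,2,1,2,1}
\gridrow{5}{1,*,1,*,1,*,1,*,1}
\gridrow{4}{1,2,2,2,1,2,2,2,1}
\gridrow{3}{1,*,1,*,1,*,1,*,1}
\gridrow{2}{1,2,1,2,1,2,1,2,1}
\gridrow{1}{1,*,1,*,1,*,1,*,1}
\gridrow{0}{1,2,2,2,2,2,2,2,2}
\end{scope}
\begin{scope}[xshift=12cm]
\gridrow{9}{1,0,0,0,0,0,0,0,0,0}
\gridrow{8}{1,2,2,2,2,2,2,2,1,0}
\gridrow{7}{1,2,1,2,1,2,1,1,1,0}
\gridrow{6}{1,2,1,2,1,2,1,2,1,0}
\gridrow{5}{1,2,1,2,1,1,1,2,1,0}
\gridrow{4}{1,2,2,2,1,2,2,2,1,0}
\gridrow{3}{1,2,1,1,1,2,1,2,1,0}
\gridrow{2}{1,2,1,2,1,2,1,2,1,0}
\gridrow{1}{1,1,1,2,1,2,1,2,1,0}
\gridrow{0}{1,2,2,2,2,2,2,2,2,2}
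\draw[->,very thick,rounded corners]
(0.5,-0.5)--(0.5,0.5)--(2.5,0.5)--(2.5,2.5)--(3.5,2.5)--(3.5,0.5)--(4.5,0.5)
--(4.5,4.5)--(6.5,4.5)--(6.5,6.5)--(7.5,6.5)--(7.5,0.5)--(8.5,0.5);
\end{scope}
\end{tikzpicture}
\caption{Left: the board for $m=2$. The stars hold the truth table of $\phi$, and the cuts for
$a_1$ and $b_1$ are shaded. Right: the path of the algorithm when $\phi(a,b)$ says that $a=b$.
Here $\Phi$ is true, and the path leaves the board on the right.}\label{fig:board}
\end{figure}

\paragraph{Boxes and cuts:}
To analyse the colouring, we divide the board into nested \emph{boxes}, each labelled with a formula.
The board itself is a box, labelled $\Phi$.
\begin{itemize}
\item A box whose formula begins with $\forall a_i$ is \emph{cut} along its vertical midline.
Its left and right halves are boxes, labelled by setting $a_i=0$ and $a_i=1$ respectively.
\item A box whose formula begins with $\exists b_i$ is cut along its horizontal midline.
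Its lower and upper halves are boxes, labelled by setting $b_i=0$ and $b_i=1$ respectively.
\end{itemize}
The smallest boxes are thus the squares $[2a,2a+2]\times[2b,2b+2]$, labelled $\phi(a,b)$.
We call a box \emph{true} or \emph{false} according to the value of its formula.

\begin{observation}\label{obs:cuts}
Apart from its two endpoints, a vertical cut has colour 1 and a horizontal cut has colour 2.
So only the first and last edges of a cut can be doors.
\end{observation}

\begin{proof}
A box that is cut vertically is a square of side $2^{k+1}$, with $k\ge1$, whose corner coordinates
are multiples of $2^{k+1}$. Of the integers strictly between two consecutive multiples of $2^{k+1}$,
the middle one has $\nu=k$ and the others have $\nu<k$. So in the interior of the square,
$\nu(x)=k\ge\nu(y)$ on the vertical midline, and $\nu(x)<k=\nu(y)$ on the horizontal midline except at
the centre. Every horizontal cut is the left or right half of such a horizontal midline.\qed
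\end{proof}

\paragraph{Proof that the path evaluates $\Phi$:}
A \emph{walk} is a sequence of unit squares in which consecutive squares share a door; the direction
in which doors are passed is ignored. A \emph{horizontal crossing} of a box is a walk inside it from
its leftmost column of squares to its rightmost column. A \emph{vertical crossing} is a walk inside
it from its bottom row of squares to its top row.

\begin{lemma}\label{lem:cross}
A box with a horizontal crossing is true. A box with a vertical crossing is false.
\end{lemma}

\begin{proof}
We use induction on the size of the box. In a smallest box, (\ref{eq:colour}) gives colour 1 to the
midpoints of the left and right sides, and colour 2 to the midpoints of the top and bottom.
If the box is false, its centre has colour 2, so its vertical midline has no door and there is no
horizontal crossing. If it is true, its centre has colour 1, so its horizontal midline has no door
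and there is no vertical crossing.

Next take a box that is cut vertically, so that it is true exactly when both halves are true.
A horizontal crossing contains a horizontal crossing of each half, so the box is true.
If there is a vertical crossing, take a shortest one. It has just one square in the bottom row and
one in the top row, so it makes no sideways step in those rows. By Observation~\ref{obs:cuts}, the cut
has no door in any other row. The crossing therefore stays in one half. That half is false, and
hence so is the box.

A box that is cut horizontally is false exactly when both halves are false, and the same argument
applies with rows and columns exchanged. A vertical crossing crosses both halves, so the box is false.
A shortest horizontal crossing stays in one half, so that half and the box are true.\qed
\end{proof}

Now run the algorithm. It starts in the bottom-left square of the board. Since the board has no point
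of colour 0, the algorithm must leave the board, through either the right side or the top.
The first square outside is entered through a door and has colour 0 at its top-right vertex,
so it is the output.

If the exit is on the right, the squares visited before it form a horizontal crossing of the board,
and $\Phi$ is true by Lemma~\ref{lem:cross}. If the exit is at the top, they form a vertical
crossing, and $\Phi$ is false. Thus $\Phi$ is true if and only if the output square lies to the
right of the line $x=N$. This proves Theorem~\ref{thm:main}.\qed

\paragraph{Proof of Corollary~\ref{cor:sperner}:}
Use the same colouring rules on the triangle $x+y<4N$, except that the origin gets colour 2 and the
corner $(4N-1,0)$ gets colour 0. This is an instance of \sperner\ with $n=m+3$.
Lemma~\ref{lem:cross} still holds, as its proof did not use the colour of the origin.

The algorithm enters the bottom-left square through the edge from $(0,0)$ to $(0,1)$, which is the
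only door on the axes. As before, it must leave the board, and the squares visited until then form a
walk. So the exit is on the right if $\Phi$ is true, and at the top if $\Phi$ is false.
A unit edge not contained in the board is never a door, since it has an end of colour 0 or two ends
of the same colour. Hence the algorithm cannot leave the first square that it enters outside the
board, and the output triangle lies in that square.\qed

\section{Conclusion and Further Work}

The hard instances above consist of a truth table placed in a fixed pattern. The rule about turning
right plays no part in them. Each unit square of the board has an (even, odd) vertex of colour 1
opposite an (odd, even) vertex of colour 2, so the path never has a choice of exits.

Goldberg~\cite{G15} remarks that hardness persists when the path may start at any place where the
boundary changes colour. For \twodb, this also follows from our construction. Take $M=4N-1$, and copy
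the colouring of $[0,N+1]^2$ into three corners of the grid $[0,M]^2$: once unchanged, once by the map
$(x,y)\mapsto(x,M-y)$ with colours 0 and 2 exchanged, and once by the map $(x,y)\mapsto(M-y,x)$ with
colours $1,2,0$ renamed $2,0,1$. These copies are disjoint and agree with the boundary condition.
Colour the rest of the boundary as that condition requires, and all remaining points 0.
Each of the three paths then stays in its own copy, and its endpoint reveals the value of $\Phi$.

Our argument uses the geometry of these particular problems. It does not address the conjecture
of~\cite{G15} that every path-following algorithm for a \ppad-complete problem has
\pspace-complete output. It would be interesting to know whether equally explicit hard instances
exist for other such algorithms, Lemke-Howson in particular.

\end{document}
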